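# Depth and rank determine how many neurons a hyperteacher requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many neurons does a multilayer perceptron of a given depth need to represent a compositional task family? Redhardt, Akram and Schug showed that a ReLU network of constant depth approximates a hyperteacher with $M$ modules to uniform error $\varepsilon$ using $\mathcal O(\varepsilon^{-1/2}+M)$ neurons. We determine the optimal exponent for every hyperteacher and every depth. With $D$ hidden layers, the least number of neurons is $\varepsilon^{-1/(2D-2+\alpha)+o(1)}$. Here $\alpha$ depends only on a rank $\mu$ of the teacher: it equals $2$ for $\mu\le1$, $3/4$ for $\mu=2$ and $1/(2\mu-3)$ for $\mu\ge3$. The upper bound is uniform in $M$ and improves on the exponent $1/(2D-2)$ of sawtooth constructions. The lower bound allows arbitrary weights and, for $\mu\ge2$, improves on the exponent $1/(2D)$ obtained by counting linear pieces.

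## 1 Introduction

A hyperteacher mixes $M$ weight matrices to produce the network that defines a task. Redhardt, Akram and Schug [1] use hyperteachers as a model of compositional data. Their main theorem [1, Theorem 3.1] approximates all tasks at once by a multilayer perceptron with $\mathcal O(\varepsilon^{-1/2}+M)$ neurons and a fixed number of layers.

If depth may grow with the accuracy, Yarotsky's multiplication network reduces this to $\mathcal O(\log(1/\varepsilon))$ neurons, which is the optimal order [2, 3]. For a fixed number $D$ of hidden layers, the known methods leave a gap. A sawtooth construction [2, 4, 5] can spend $D-1$ layers on the teacher's preactivations and one on its ReLU. This uses $\mathcal O(\varepsilon^{-1/(2D-2)})$ neurons, a bound we regard as known. Counting linear pieces shows that $\Omega(\varepsilon^{-1/(2D)})$ neurons are necessary [2, 6]. The two bounds differ by a whole layer.

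> At a given depth, what does it cost to approximate a hyperteacher?

We make three **contributions**.

- Under the hypotheses of [1], we construct networks that beat the sawtooth exponent at every depth $D\ge2$. Two hidden layers already achieve $o(\varepsilon^{-1/2})$ neurons, for any number of modules.
- We prove a lower bound with the same exponent for each individual teacher.
- We also settle the case of one hidden layer, where a teacher of rank $\mu\ge3$ requires $\varepsilon^{-(2\mu-3)+o(1)}$ neurons.

## 2 Hyperteachers and neuron complexity

### 2.1 Hyperteachers

Let $\mathcal X\subset\mathbb R^I$ be compact and let $\mathcal Z=\{z\in\mathbb R^M:\|z\|_1\le1\}$. Modules $\Theta_m\in\mathbb R^{I\times H}$ and a readout $\Omega\in\mathbb R^{H\times O}$ with rows $\Omega_h$ define the hyperteacher
$$f(x,z)=\sum_{h=1}^H\Omega_h\,\mathrm{ReLU}(q_h(x,z)),\qquad q_h(x,z)=z^\top A_hx,\qquad (A_h)_{mi}=(\Theta_m)_{ih}.$$

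### 2.2 Kink rank

Teacher neurons with proportional preactivations can cancel, so we merge them. Discard the zero forms $q_h$. In each class of proportional forms, choose a representative $q_j$ such that every member is $q_h=a_hq_j$ with $|a_h|\le1$. Since $\mathrm{ReLU}(aq)=|a|\,\mathrm{ReLU}(q)+\min(a,0)\,q$, we obtain
$$f=\sum_j\big(c_j\,\mathrm{ReLU}(q_j)+c_j'\,q_j\big),\qquad c_j,c_j'\in\mathbb R^O,\tag{1}$$
where no two of the $q_j$ are proportional.

**Definition 2.1 (Kink rank).** The kink rank of $f$ is $\mu=\max\{\operatorname{rank}A_j:c_j\ne0\}$, with $\mu=0$ if all $c_j$ vanish.

We always have $\mu\le\min(I,M)$, with equality for almost every choice of parameters.

### 2.3 Neuron complexity

**Definition 2.2 (Neuron complexity).** $N_D(f,\varepsilon)$ is the least total number of hidden neurons in a ReLU multilayer perceptron $g$ with $D$ hidden layers such that $\sup_{\mathcal X\times\mathcal Z}\|f-g\|_\infty\le\varepsilon$.

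Weights and biases are arbitrary real numbers, the output layer is affine, and there are no skip connections.

## 3 Depth and rank determine the number of neurons

Define
$$\gamma=2D-2+\alpha,\qquad \alpha=\begin{cases}2,&\mu\le1,\\ 3/4,&\mu=2,\\ 1/(2\mu-3),&\mu\ge3.\end{cases}$$

### 3.1 The last hidden layer can do more than rectify

**Theorem 3.1.** *Let $f$ be a hyperteacher, $D\ge1$ and $\eta>0$. For all $\varepsilon\in(0,1)$,*
$$N_D(f,\varepsilon)\le C\,\varepsilon^{-1/\gamma-\eta}.$$
*The constant $C$ depends only on $\eta,D,I,H$ and on bounds for $\mathcal X$ and for the entries of $\Theta_m$ and $\Omega$. It does not depend on $M$.*

The proof is in Appendix A.1. Removing $M$ is elementary, because $z$ enters only through $IH$ bounded linear forms. The work lies in gaining $\alpha$. The first $D-1$ layers reduce the target to rescaled copies of the same problem. The last layer then rectifies and corrects the remaining error simultaneously. To do so, it expands the curved kink $\{q_j=0\}$ into thin slabs along its tangent planes and samples these slabs. Few slabs pass through a given point, which keeps the sampling error small.

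### 3.2 The curvature of the kink prevents any further gain

**Theorem 3.2.** *Let $f$ be a hyperteacher that is nonzero at some interior point of $\mathcal X\times\mathcal Z$, and let $D\ge1$ and $\eta>0$. For all sufficiently small $\varepsilon>0$,*
$$N_D(f,\varepsilon)\ge\varepsilon^{-1/\gamma+\eta}.$$

The proof is in Appendix A.2. For every such teacher, the two theorems give
$$\lim_{\varepsilon\to0}\frac{\log N_D(f,\varepsilon)}{\log(1/\varepsilon)}=\frac1{2D-2+\alpha}.$$

**Table 1: Exponent of $1/\varepsilon$ in the number of neurons.** The value $\mu=16$ is generic for the dimensions $I=M=16$ used in [1].

| | $D=1$ | $D=2$ | $D=3$ | $D=4$ |
|---|---|---|---|---|
| Sawtooth upper bound | none | $1/2$ | $1/4$ | $1/6$ |
| Optimal, $\mu=16$ | $29$ | $29/59$ | $29/117$ | $29/175$ |
| Optimal, $\mu=3$ | $3$ | $3/7$ | $3/13$ | $3/19$ |
| Optimal, $\mu=2$ | $4/3$ | $4/11$ | $4/19$ | $4/27$ |
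| Piece-counting lower bound | $1/2$ | $1/4$ | $1/6$ | $1/8$ |

## 4 Related work

Sawtooth networks are due to Telgarsky [4]. Yarotsky [2] used them for multiplication, and Lu et al. [5] gave versions of prescribed width and depth. Lemma A.1 is a homogeneous form of this construction. Optimal rates are known for Hölder balls [7] and, in $L^2$, for classes of piecewise smooth functions [8]. Those results concern the worst function in a class and specify depth only up to a multiplicative factor, so they do not resolve the contribution of a single layer.

Eldan and Shamir [9] and Daniely [10] separate one hidden layer from two as the dimension grows, the latter using functions of an inner product. We instead fix the target and let $\varepsilon\to0$. Safran and Shamir [6] derive a lower bound from the fact that one hyperplane passes close to only a small part of the $\ell_1$ sphere. Safran [11] absorbs a locally affine first layer into the second in lower bounds for exact representation. Lemma A.7 combines such arguments with the parabolic rescaling familiar from harmonic analysis.

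The interplay of ridge functions and orthogonal polynomials on the ball, used in Lemma A.8, goes back to Logan and Shepp [12] and underlies the lower bounds of Oskolkov [13] and Maiorov [14]. Lemma A.2 is a discrete Radon inversion in the spirit of ridgelet analysis [15]. Lemma A.3 is a variant of the sampling method of Maurey and Barron [16], whose stratified form appears in [17].

## 5 Discussion

Each hidden layer after the first adds exactly $2$ to the exponent $\gamma$ at which the error can decay in the number of neurons. The remaining term $\alpha$ is set by the geometry of the teacher's kink. The number of modules affects the exponent only through the rank $\mu$, which cannot exceed the input dimension.

**Limitations.** Our bounds match up to a factor $\varepsilon^{-o(1)}$, and the constants may grow rapidly with $\mu$. The lower bound concerns uniform error on the whole domain $\mathcal X\times\mathcal Z$. Average error or a finite set of tasks can be cheaper. We do not determine the exponent for the multilayer teachers in the appendix of [1], and we make no claim about training.

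# Appendix

## A Proofs

We use the Fourier transform $\hat g(\xi)=\int g(u)e^{-i\langle\xi,u\rangle}du$. A network is *shallow* if it has one hidden layer. For a vector of even length, write $P(u)=u_1u_2+u_3u_4+\cdots$.

### A.1 Proof of Theorem 3.1

Fix $\eta_0\in(0,1)$, let $w$ be a large integer, and put $R=w^{\eta_0}$. We write $a\lesssim b$ if $a\le CR^{C'}b$, where $C'$ depends only on $\mu$ and $D$, and $C$ may also depend on $\eta_0$. This notation absorbs powers of $\log w$. A quantity is *moderate* if it is bounded by a fixed power of $w$, and *negligible* if it is $\mathcal O(w^{-n})$ for every $n$.

We will prove the following statement and deduce the theorem in A.1.4.

**Claim.** *For $\mu\ge1$, a network with $D$ hidden layers and $\lesssim w$ neurons approximates $\mathrm{ReLU}(P(u))$ on $[-\frac12,\frac12]^{2\mu}$ with error $\lesssim w^{-\gamma}$.*

In each dimension, fix a smooth function $\chi_0$ that equals $1$ for $\|v\|_\infty\le\frac12$ and $0$ for $\|v\|_\infty\ge1$.

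#### A.1.1 Building blocks

**Lemma A.1.** *Fix $r\ge1$ and an even $k$. There is a network with $r$ hidden layers, $\mathcal O(w)$ neurons and moderate weights that maps $(y,\zeta)\in\mathbb R^k\times\mathbb R$ to $(L,Y)\in\mathbb R\times\mathbb R^k$ such that, whenever $\zeta>0$ and $\|y\|_\infty\le\zeta$,*
$$P(y)=\zeta L+4w^{-2r}P(Y),\qquad\|Y\|_\infty\le\zeta.$$

*Proof.* For $s\in[-1,1]$, let $c$ be a nearest point of $\frac2w\mathbb Z$. Set $S_0(s)=w|s-c|\in[0,1]$ and $L_0(s)=2cs-c^2$, so that $s^2=L_0+w^{-2}S_0^2$. Both functions are continuous and piecewise linear with $\mathcal O(w)$ breakpoints, so a shallow network of size $\mathcal O(w)$ computes them.

Multiplying every bias by the input $\zeta$ gives a shallow network for $\zeta L_0(s/\zeta)$ and $\zeta S_0(s/\zeta)$, valid for $|s|\le\zeta$. Iterate it on the second output, carrying $\zeta$ and the accumulated first outputs. After $r$ layers we have outputs $L_r,S$ with $s^2=\zeta L_r+w^{-2r}S^2$ and $0\le S\le\zeta$.

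Apply this to both squares in $y_1y_2=(\frac{y_1+y_2}2)^2-(\frac{y_1-y_2}2)^2$, obtaining $S$ and $S'$. With $Y_1=\frac{S+S'}2$ and $Y_2=\frac{S-S'}2$ we have $S^2-S'^2=4Y_1Y_2$. Treat the other pairs in the same way. ∎

Call real functions $G(s,v)$ on $\mathbb R\times\mathbb R^m$ *admissible* if they lie in a bounded subset of the Schwartz space, independent of $w$, and $\hat G(\omega,\xi)=0$ unless $\frac1{32}\le|\omega|\le1$. An admissible function of $s$ alone is a *profile*.

**Lemma A.2.** *Let $G$ be admissible and let $B\ge1$ be moderate. The following hold uniformly on $\mathbb R\times[-B,B]^m$.*

*(i) There are profiles $F_\beta$ such that, up to a negligible error,*
$$G(s,v)=B^{-m}\sum_{\beta\in B^{-1}\mathbb Z^m,\ \|\beta\|_\infty\le R}F_\beta(s+\langle\beta,v\rangle).$$

*(ii) A shallow network with $\lesssim w$ neurons approximates $G$ with error $\lesssim(B^m/w)^2$.*

*Proof.* Multiply $G$ by $\chi_0(v/2B)$. This preserves admissibility and the values for $\|v\|_\infty\le B$. Take the Fourier transform in $s$. For each $\omega$, expand the result as a Fourier series in $v$ on the centered cube of side $2\pi B/|\omega|>4B$, which contains its support. The frequencies are $\omega\beta$ with $\beta\in B^{-1}\mathbb Z^m$. Inverting the transform in $s$ gives the expansion in (i), exactly and over all $\beta$, with
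$$\hat F_\beta(\omega)=(|\omega|/2\pi)^m\,\hat G(\omega,\omega\beta).$$
These functions are real. Since $|\omega|\ge\frac1{32}$ on the support, every Schwartz seminorm of $F_\beta$ is $\mathcal O((1+|\beta|)^{-n})$ for every $n$. Hence the terms with $\|\beta\|_\infty>R$ are negligible in total.

For (ii), the zero network suffices if $B^m>w$. Otherwise, interpolate each of the $\lesssim B^m$ profiles linearly on $[-R,R]$ with mesh of order $B^m/w$, and extend by constants. ∎

**Lemma A.3.** *Let $g=\sum_{j=1}^J(F_j\circ\ell_j-F_j\circ\ell_j')$ on a cube of fixed dimension, where the $F_j$ are profiles and $\ell_j,\ell_j'$ are affine. Assume that $J$, the cube and the coefficients are moderate. Call $j$ active at a point if $\min(|\ell_j|,|\ell_j'|)\le R+1$ there, and put $d_j=\min(1,|\ell_j-\ell_j'|)$. Suppose that $\sum_{j\text{ active}}d_j^2\le V$ at every point. Then a shallow network with $\lesssim w$ neurons approximates $g$ with error*
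$$\lesssim\sqrt V\,\min(\kappa,\sqrt\kappa)+\kappa,\qquad\kappa=J/w.$$

*Proof.* Let $n=\lceil1/\kappa\rceil$, $p=\min(1,1/\kappa)$ and $\Delta(s)=\max(0,1-|s|)$. The Fourier transform of $n\Delta(n\,\cdot)$ is $\big(\frac{\sin(\omega/2n)}{\omega/2n}\big)^2$. On $[-1,1]$ it is smooth and bounded below, uniformly in $n$. So there are profiles $\tilde F_j$ with $\tilde F_j*n\Delta(n\,\cdot)=F_j$.

Draw independent uniform $\vartheta_j\in[0,1]$ and set
$$X_j(s)=\sum_{a\in(\mathbb Z+\vartheta_j)/n,\ |a|\le R}\tilde F_j(a)\,\Delta(n(s-a)).$$
This is a shallow network with $\mathcal O(Rn)$ neurons that vanishes for $|s|>R+1$. Without the restriction $|a|\le R$, it would be the linear interpolant of $\tilde F_j$ and would have mean $F_j$. The omitted part has negligible supremum and Lipschitz constant, and $\|\tilde F_j-F_j\|_{C^1}=\mathcal O(1/n)$. Thus $\mathbb EX_j-F_j$ is negligible, and $X_j-F_j$ always has supremum and Lipschitz constant $\mathcal O(1/n)$.

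With independent Bernoulli variables $\xi_j$ of mean $p$, take the network
$$\sum_j\frac{\xi_j}p\,\big(X_j\circ\ell_j-X_j\circ\ell_j'\big).$$
Its mean is $g$ up to a negligible error, and its expected size is $\mathcal O(RnpJ)=\mathcal O(Rw)$. At a fixed point, only active terms contribute.

- If $\kappa\le1$, each centered term is $\mathcal O(\kappa d_j)$, so the total variance is $\mathcal O(\kappa^2V)$.
- If $\kappa>1$, each term is $\mathcal O(\kappa d_j)$ and is present with probability $1/\kappa$, so the total variance is $\mathcal O(\kappa V)$.

By Bernstein's inequality, the stated error bound fails at this point with probability at most $w^{-K}$, for any fixed $K$. Both $g$ and all realizations have moderate Lipschitz constants, so a union bound over a grid with moderately many points covers the cube. Markov's inequality controls the size at the same time. ∎

The next lemma expands a quadratic phase into linear phases. Fix an even $\rho\in C_c^\infty(-2,2)$ that equals $1$ on $[-\frac32,\frac32]$. For vectors, put $\rho(b)=\prod_i\rho(b_i)$.

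**Lemma A.4.** *Fix an even $k\ge2$ and any $n$. Uniformly for $Y\in[-1,1]^k$, $\frac1{32}\le|\omega|\le1$ and $\lambda\ge1$,*
$$e^{i\omega\lambda P(Y)}=\Big(\frac{|\omega|}{2\pi\lambda}\Big)^{k/2}\sum_{b\in\mathbb Z^k}\rho(b/\lambda)\,e^{i\omega(\langle b,Y\rangle-P(b)/\lambda)}+\mathcal O(\lambda^{-n}).$$

*Proof.* Both main terms factor over pairs of coordinates, so take $k=2$. Poisson summation in $b_2$ gives
$$\sum_{b_2}\rho(b_2/\lambda)e^{i\omega b_2(Y_2-b_1/\lambda)}=\lambda\sum_{\nu\in\mathbb Z}\hat\rho\big(2\pi\lambda\nu+\omega(b_1-\lambda Y_2)\big).$$
For $|b_1|\le2\lambda$ we have $|\omega(b_1-\lambda Y_2)|\le3\lambda$, so the terms with $\nu\ne0$ contribute $\mathcal O(\lambda^{-n})$ for every $n$. We may then drop the factor $\rho(b_1/\lambda)$ at the same cost, because it equals $1$ when $|b_1-\lambda Y_2|\le\lambda/2$. A second Poisson summation evaluates what remains:
$$\frac{|\omega|}{2\pi}\sum_{b_1}\hat\rho\big(\omega(b_1-\lambda Y_2)\big)e^{i\omega b_1Y_1}=\sum_{\nu\in\mathbb Z}\rho(Y_1-2\pi\nu/\omega)\,e^{i\lambda Y_2(\omega Y_1-2\pi\nu)}=e^{i\omega\lambda Y_1Y_2}.\qquad∎$$

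#### A.1.2 The last hidden layer

We split the ReLU into scales. Let $\hat\varphi$ be smooth, even and nonincreasing in $|\omega|$, equal to $1$ for $|\omega|\le\frac12$ and to $0$ for $|\omega|\ge1$. Set
$$\sigma=\mathrm{ReLU}*\varphi,\qquad\sigma_\delta(s)=\delta\sigma(s/\delta),\qquad\psi=\sigma_1-\sigma_2.$$
Then $\sigma-\mathrm{ReLU}$ is bounded and rapidly decreasing, $\sigma'(0)=\frac12$, and $\sigma''=\varphi$. Moreover,
$$\hat\psi(\omega)=-\frac{\hat\varphi(\omega)-\hat\varphi(2\omega)}{\omega^2}\le0$$
is supported in $\frac14\le|\omega|\le1$, and so $\psi(0)<0$. Telescoping the identity $\sigma_\delta(s)-\sigma_{2\delta}(s)=\delta\psi(s/\delta)$ gives, uniformly on $\mathbb R$,
$$\mathrm{ReLU}(s)=\sigma(s)+\sum_{2\le\lambda\le2w^\alpha}\lambda^{-1}\psi(\lambda s)+\mathcal O(w^{-\alpha}),\tag{2}$$
where $\lambda$ runs over powers of two. The next two lemmas treat the fine scales and the smooth term.

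**Lemma A.5.** *Let $k=2\mu-2$ and $m=2\mu$, and write $\zeta=v_1$ for $v\in\mathbb R^m$. Let $\chi$ be smooth, with derivatives bounded independently of $w$, and supported in $[\frac18,1]\times[-1,1]^{m-1}$. Let $1\le\lambda\lesssim w^\alpha$, and let $B\ge1$ be moderate, with $B=1$ if $\mu=1$. Let $(t,Y)$ range over a moderate cube in $\mathbb R\times\mathbb R^k$. Then a shallow network in $(t,Y,v)$ with $\lesssim w$ neurons approximates*
$$\chi(v)\,\psi\big(\lambda(\zeta t+P(Y))\big)$$
*with error $\lesssim B\lambda w^{-\alpha}$ at all points with $\|v\|_\infty\le B$ for which $\|Y\|_\infty\le1$ or $\chi(v)=0$.*

*Proof.* If $\mu=1$, apply Lemma A.2(ii) to $\chi(v)\psi(\zeta s)$ with $s=\lambda t$. Now let $\mu\ge2$. We may assume $\lambda\ge R$. Otherwise, replace $(\lambda,t,Y)$ by $(R,\lambda t/R,\sqrt{\lambda/R}\,Y)$, which costs at most a factor $R$.

*Expansion.* Write $\psi$ as a Fourier integral and apply Lemma A.4 with $(\omega\zeta,\lambda/\zeta)$ in place of $(\omega,\lambda)$. At the stated points, the target equals
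$$\lambda^{-k/2}\sum_{b\in\mathbb Z^k,\ \|b\|_\infty\le16\lambda}G_b(\ell_b,v)$$
up to a negligible error, where
$$\ell_b=\lambda t+\langle b,Y\rangle-\zeta P(b)/\lambda,\qquad G_b(s,v)=\chi(v)\,\zeta^k\rho(\zeta b/\lambda)\,F(\zeta s),$$
and $\hat F(\omega)=(|\omega|/2\pi)^{k/2}\hat\psi(\omega)$. Each $\ell_b$ is linear in the network's input. The $G_b$ are admissible, since $b/\lambda$ is bounded and $\frac18\le\zeta\le1$ on the support of $\chi$.

Let $v^\circ$ be $v$ with its first coordinate set to zero. Then $G_b(s,v^\circ)=0$ for all $s$. Apply Lemma A.2(i) at $(\ell_b,v)$ and at $(\ell_b,v^\circ)$ and subtract. Up to a negligible error, the target becomes
$$\lambda^{-k/2}B^{-m}\sum_{b,\beta}\Big[F_{b,\beta}\big(\ell_b+\langle\beta,v\rangle\big)-F_{b,\beta}\big(\ell_b+\langle\beta,v^\circ\rangle\big)\Big].$$
This sum has the form required by Lemma A.3, with $J\lesssim\lambda^kB^m$ and $d_{b,\beta}\le\min(1,R|\zeta|)$.

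*Counting active terms.* If $\zeta=0$, all $d_{b,\beta}$ vanish. Consider any input with $\zeta\ne0$, and fix $\beta$ and $b_3,\dots,b_k$. Each of the two arguments has the form
$$-\frac\zeta\lambda(b_1-c)(b_2-c')+c''$$
for some real $c,c',c''$. For a given $b_1$, its absolute value is at most $R+1$ for at most
$$\min\Big(C\lambda,\ 1+\frac{CR\lambda}{|\zeta|\,|b_1-c|}\Big)$$
values of $b_2$. Summing over the $\mathcal O(\lambda)$ values of $b_1$ gives $\lesssim\lambda(1+1/|\zeta|)$ pairs. Hence $\lesssim\lambda^{k-1}B^m(1+1/|\zeta|)$ terms are active. Multiplying by $\min(1,R^2\zeta^2)$ shows that we can take $V\lesssim\lambda^{k-1}B^m$.

*Error.* With $\kappa\lesssim\lambda^kB^m/w$, Lemma A.3 gives the error bound
$$\lesssim\lambda^{-1/2}B^{-m/2}\min(\kappa,\sqrt\kappa)+\lambda^{k/2}/w.$$
The second term is $\lesssim\lambda w^{-\alpha}$, because $\lambda\lesssim w^\alpha$ and $\alpha k/2\le1$. For the first term there are two cases.

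- If $\mu\ge3$, then $k\ge4$ and $\alpha=1/(k-1)$. The term is $\lesssim\lambda(\lambda^{k-3}/w)^{1/2}\lesssim\lambda w^{-\alpha}$.
- If $\mu=2$, then $k=2$ and $m=4$. Since $\min(\kappa,\sqrt\kappa)\le\kappa^{3/4}$, the term is $\lesssim B\lambda w^{-3/4}$. ∎

**Lemma A.6.** *For $\tau$ in a moderate interval and $Y\in[-1,1]^{2\mu}$, a shallow network with $\lesssim w$ neurons approximates $\sigma(\tau+P(Y))$ with error $\lesssim w^{-2}$.*

*Proof.* We have $\sigma_T'(s)=\frac12+\mathcal O(|s|/T)$. For a large enough moderate power of two $T$, telescoping therefore gives
$$\sigma(\tau+P(Y))=\sigma(\tau)+\tfrac12P(Y)+\sum_{\delta=1,2,4,\dots,T/2}G_\delta(\tau/\delta,Y)+\mathcal O(w^{-2}),$$
where
$$G_\delta(s,Y)=\delta\big[\psi(s+P(Y)/\delta)-\psi(s)\big]=P(Y)\int_0^1\psi'\big(s+aP(Y)/\delta\big)\,da.$$
The $\mathcal O(\log w)$ functions $\chi_0(Y/2)G_\delta$ are admissible, so Lemma A.2(ii) applies with $B=1$. For $P(Y)$, use the output $L$ of Lemma A.1 with $r=\zeta=1$. Interpolate $\sigma(\tau)$ on $[-R,R]$ with mesh of order $1/w$, and extend with slope $0$ on the left and $1$ on the right. ∎

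#### A.1.3 Proof of the claim

We postpone the case $\mu=D=1$. Put $\theta=1$ if $D=1$, and $\theta=256\,w^{-2(D-1)}$ if $D\ge2$. Apply (2) with $s=P(u)/\theta$ and multiply by $\theta$. It then suffices to approximate

- $\sigma(P(u)/\theta)$ with error $\lesssim w^{-2}$, and
- each $\psi(\lambda P(u)/\theta)$ with error $\lesssim\lambda w^{-\alpha}$.

We use $\mathcal O(\log^2w)$ subnetworks in parallel, each with $\lesssim w$ neurons.

*The smooth term.* If $D=1$, use Lemma A.6 with $\tau=0$. If $D\ge2$, Lemma A.1 with $\zeta=1$ and $r=D-1$ gives $P(u)/\theta=L/\theta+P(Y/8)$. Lemma A.6 then supplies the last layer.

*Partition of unity.* Fix $\lambda$, and let $i_0\ge0$ be the largest integer with $4^{i_0}\le\lambda/\theta$. On our cube,
$$1=\chi_0(2^{i_0}u)+\sum_{0\le i<i_0}\big[\chi_0(2^iu)-\chi_0(2^{i+1}u)\big].$$
The function $\chi_0(v)-\chi_0(2v)$ is supported in $\frac14\le\|v\|_\infty\le1$. By a fixed partition of unity, split it into $4\mu$ smooth pieces $\chi$, each supported where one signed coordinate $\pm v_j$ is at least $\frac18$. We multiply $\psi(\lambda P(u)/\theta)$ by each cutoff and approximate the products separately.

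*The annuli.* Take $i<i_0$ and one piece $\chi$, and let $v=2^iu$. After a signed permutation that preserves $P$, we have $v=(\zeta,t_0,y)$, with $\frac18\le\zeta\le1$ and $\|y\|_\infty\le1$ wherever $\chi(v)\ne0$. Moreover,
$$P(u)=4^{-i}\big(\zeta t_0+P(y)\big).$$

If $D=1$, apply Lemma A.5 with $B=2^i$ and with $4^{-i}\lambda\ge1$ in place of $\lambda$. The error is $\lesssim2^{-i}\lambda w^{-\alpha}$.

If $D\ge2$, run Lemma A.1 on $(y/8,\zeta)$ with $r=D-1$. Wherever $\chi(v)\ne0$, its outputs satisfy $\|Y\|_\infty\le1$ and
$$P(u)/\theta=\zeta t+P(2^{-i}Y),\qquad t=4^{-i}(t_0+64L)/\theta.$$
Elsewhere $t$ and $Y$ are still moderate. In parallel, use $\mathcal O(1)$ neurons per layer to carry $t_0$ and to clip each coordinate of $v$ to $[-1,1]$. Clipping preserves $\chi(v)$, and it preserves $v$ wherever $\chi(v)\ne0$. Lemma A.5 with $B=1$, applied to $t$, $2^{-i}Y$ and the clipped $v$, supplies the last layer.

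*The core.* With $v=2^{i_0}u$, the remaining product is $\chi_0(v)\psi(cP(v))$ for some $c\in[1,4)$. It is uniformly smooth and supported in $[-1,1]^{2\mu}$. After the substitution $\zeta=(9+7v_1)/16$ and division by $\psi(0)$, it qualifies as $\chi$ in Lemma A.5. Apply that lemma with $t=0$, $Y=0$ and with $1$ in place of $\lambda$. If $D\ge2$, clip $v$ first and take $B=1$. If $D=1$, take $B=2^{i_0}\le\sqrt\lambda$. In both cases the error is $\lesssim\lambda w^{-\alpha}$.

*The case $\mu=D=1$.* Write
$$\mathrm{ReLU}(u_1u_2)=\mathrm{ReLU}(u_1)\mathrm{ReLU}(u_2)+\mathrm{ReLU}(-u_1)\mathrm{ReLU}(-u_2).$$
By symmetry, consider the first product and expand both factors by (2). Take a term $(\lambda\lambda')^{-1}\psi(\lambda u_1)\psi(\lambda'u_2)$, say with $\lambda\ge\lambda'$. Lemma A.2(ii) with $s=\lambda u_1$, $v=\lambda'u_2$, $m=1$ and $B=\lambda'$ gives error $\lesssim(\lambda\lambda')^{-1}(\lambda'/w)^2\le w^{-2}$.

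For the terms containing $\sigma$, cut $\sigma$ off smoothly outside $[-1,1]$ and use the same lemma with $B=1$. For $\sigma(u_1)\sigma(u_2)$, first multiply by $\psi(s)/\psi(0)$ and then set $s=0$. This proves the claim. ∎

#### A.1.4 From the claim to the hyperteacher

Consider a form $q_j=\langle A_j^\top z,x\rangle$ in (1). Since $\|z\|_1\le1$, the vector $A_j^\top z\in\mathbb R^I$ is bounded independently of $M$. Take the inner products of this vector and of $x$ with an orthonormal basis of the row space of $A_j$. After scaling, this gives $q_j=C_0P(u)$, where $u$ is linear in $(x,z)$, has $2\operatorname{rank}A_j$ coordinates, and satisfies $\|u\|_\infty\le\frac12$. The constant $C_0$ does not depend on $M$. The map to $u$ is absorbed into the first weight matrix and costs no neurons.

If $c_j\ne0$, pad $u$ with zeros to length $2\mu$ and apply the claim to $\mathrm{ReLU}(q_j)$. Lemma A.1 with $\zeta=1$ and $r=D$ approximates each $q_j$ itself with $\mathcal O(w)$ neurons and error $\mathcal O(w^{-2D})$, and $2D\ge\gamma$. There are at most $H$ forms, and the coefficients $c_j,c_j'$ are bounded in terms of $H$ and the entries of $\Omega$.

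The resulting network has at most $Cw^{1+C'\eta_0}$ neurons and error at most $Cw^{-\gamma+C'\eta_0}$. As $C'$ does not depend on $\eta_0$, taking $\eta_0$ small proves Theorem 3.1. ∎

### A.2 Proof of Theorem 3.2

For $\mu\le1$, the classical argument [2, 6] suffices. On some open set, a coordinate of $f$ is a nonzero bilinear form. Along a suitable segment it is therefore a polynomial of degree exactly two. A network with $N$ neurons and $D$ hidden layers has at most $(N+1)^D$ linear pieces on this segment. On the longest piece, its error is at least $c(N+1)^{-2D}$.

From now on let $\mu\ge2$ and $k=2\mu-2$. For $(t,y)\in U=[-2,2]^{k+1}$, define
$$K(t,y)=\mathrm{ReLU}(t+Q(y)),\qquad Q(y)=y_1^2-y_2^2+\dots+y_{k-1}^2-y_k^2.$$
Let $e_D(w)$ be the infimum of $\sup_U|K-g-p|$ over all networks $g$ with $D$ hidden layers of width at most $w$ and all polynomials $p$ of degree at most two. We bound $e_D$ from below and then find a copy of $K$ inside the teacher.

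#### A.2.1 Removing one layer

**Lemma A.7.** *There is $c=c(k)>0$ such that $e_D(w)\ge cw^{-2}e_{D-1}(w)$ for all $D\ge2$ and $w\ge1$.*

*Proof.* For $y_0\in[-\frac1k,\frac1k]^k$ and small $\delta>0$, the affine map
$$T_{y_0,\delta}(t,y)=\big(-Q(y_0)-\delta\langle\nabla Q(y_0),y\rangle+\delta^2t,\ \ y_0+\delta y\big)$$
sends $U$ into $U$ and satisfies $K\circ T_{y_0,\delta}=\delta^2K$.

Let $\ell$ be a preactivation in the first layer of $g$, let $a$ be its coefficient of $t$, and put $\phi(y)=\ell(-Q(y),y)$. Then
$$\ell\circ T_{y_0,\delta}(t,y)=\phi(y_0)+\delta\langle\nabla\phi(y_0),y\rangle+a\delta^2t.$$
If this function changes sign on $U$, then
$$|\phi(y_0)|<4k\delta\,|\partial_i\phi(y_0)|\ \text{ for some }i,\qquad\text{or}\qquad|\phi(y_0)|<4\delta^2|a|.$$

In the first case, restrict $\phi$ to the line through $y_0$ in direction $i$. The restriction is a nonconstant polynomial of degree at most two, with logarithmic derivative $\sum_r1/(s-r)$ over its complex roots $r$. So the $i$-th coordinate of $y_0$ lies within $8k\delta$ of a root. In the second case, the restriction in direction $1$ has modulus $|a|\,|s-r_1|\,|s-r_2|$, so the first coordinate of $y_0$ lies within $2\delta$ of a root. By Fubini's theorem, the set of such $y_0$ has measure at most $C(k)\delta$, whatever the weights of $\ell$.

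Take $\delta=c'/w$ with $c'=c'(k)$ small. Then for some $y_0$, no first-layer preactivation changes sign on $T_{y_0,\delta}(U)$. The first layer is affine there and merges into the second. Hence $\delta^{-2}g\circ T_{y_0,\delta}$ agrees on $U$ with a network with $D-1$ hidden layers of width at most $w$. Since $p\circ T_{y_0,\delta}$ has degree at most two, we get $\sup_U|K-g-p|\ge\delta^2e_{D-1}(w)$. ∎

#### A.2.2 One hidden layer

**Lemma A.8.** *As $w\to\infty$, we have $e_1(w)\ge w^{-\alpha-o(1)}$.*

*Proof.* Suppose $|K-g-p|\le\varepsilon$ on $U$, where $g$ is shallow with $w$ neurons. Fix $\eta_0\in(0,\frac12)$ and let $\lambda$ be large. Constants below depend only on $k$ and $\eta_0$.

*Isolating one scale.* Let $\psi_0\in C_c^\infty(-1,1)$ be the derivative of order $k/2$ of a nonzero bump. Then $\int\psi_0=0$ and $|\hat\psi_0(\omega)|\le C|\omega|^{k/2}$. Convolve in $t$ with $\lambda^2\psi_0''(\lambda t)$. This kernel has $L^1$ norm $\mathcal O(\lambda)$, annihilates $p$, and turns $K$ into
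$$G(t,y)=\psi_0\big(\lambda(t+Q(y))\big).$$
It turns each neuron into a ridge function, that is, a function of a single linear form. So on $[-\frac32,\frac32]^{k+1}$, the function $G$ is within $C\lambda\varepsilon$ of a sum of continuous ridge functions in $w$ directions.

Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^{k+1}$, and put $G_s=G(\cdot+s)$ for $|s|\le\frac14$. On $\mathbb B$, every $G_s$ has such an approximation with the same $w$ directions. Norms and inner products below are taken on $\mathbb B$. Integrating first in $t$ gives
$$\|G_s\|_1\le C/\lambda,\qquad\|G_s\|_2^2\ge c/\lambda.\tag{3}$$

*A test function orthogonal to the ridge functions.* Let $n=\lceil\lambda^{1+\eta_0}\rceil$, and let $\Pi_n$ be the orthogonal projection onto polynomials of degree at most $n$. Let $\Pi$ be the orthogonal projection onto the span of the ridge polynomials of degree at most $n$ in our $w$ directions. Its rank is at most $w(n+1)$. Put
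$$\Phi_s=\Pi_nG_s-\Pi G_s.$$
This is a polynomial of degree at most $n$ that is orthogonal to all these ridge polynomials.

Fix one of the directions and average $\Phi_s$ over the perpendicular slices of $\mathbb B$. The slice at height $a$ is a ball of radius $\sqrt{1-a^2}$ whose odd moments vanish. So the average is a polynomial of degree at most $n$ in $a$. It is orthogonal to $\Phi_s$, hence to itself, and therefore vanishes. It follows that $\Phi_s$ is orthogonal to *every* ridge function in the $w$ directions, and so
$$\langle G_s,\Phi_s\rangle\le C\lambda\varepsilon\,\|\Phi_s\|_1.\tag{4}$$

*Choosing the translation.* Let $\tilde G=\chi(y)G$, where $\chi\in C_c^\infty(\mathbb R^k)$ equals $1$ on $[-2,2]^k$. Its Fourier transform is
$$\lambda^{-1}\hat\psi_0(\omega/\lambda)\int\chi(y)\,e^{i\omega Q(y)-i\langle\xi,y\rangle}dy.$$
For $\omega\ne0$, the Fourier transform of $e^{i\omega Q}$ has constant modulus $(\pi/|\omega|)^{k/2}$. The integral is therefore at most $C|\omega|^{-k/2}$ in modulus, and the Fourier transform of $\tilde G$ is bounded by $C\lambda^{-1-k/2}$.

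By Plancherel's theorem, $\int_{|s|\le1/4}|\langle G_s,\phi\rangle|^2ds\le C\lambda^{-2-k}$ for every unit vector $\phi\in L^2(\mathbb B)$. Summing over an orthonormal basis of the range of $\Pi$, we find an $s$ with
$$\|\Pi G_s\|_2^2\le Cw\lambda^{\eta_0-k-1}.$$

Jackson's theorem states that a $C^r$ function on a cube is uniformly within $C_rn^{-r}$ times its $C^r$ norm of a polynomial of degree at most $n$. Thus $\|G_s-\Pi_nG_s\|_2\le C_r(\lambda/n)^r\le C/\lambda$ for $r\ge1/\eta_0$. Altogether,
$$d:=\|G_s-\Phi_s\|_2\le C\Big(\lambda^{-1}+\sqrt{w\lambda^{\eta_0-k-1}}\Big).$$

*Choosing the scale.* If $w\le\lambda^{k-2\eta_0}$, then $d=o(\lambda^{-1/2})$. By (3), we then have $\langle G_s,\Phi_s\rangle\ge c/\lambda$ and $\|\Phi_s\|_1\le C(\lambda^{-1}+d)$. Now (4) gives
$$\varepsilon\ge\frac{c\,\lambda^{-2}}{\lambda^{-1}+\sqrt{w\lambda^{\eta_0-k-1}}}.$$

- For $k\ge4$, choose $\lambda$ with $w=\lambda^{k-1-\eta_0}$. Then $\varepsilon\ge c/\lambda=cw^{-1/(k-1-\eta_0)}$.
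- For $k=2$, choose $\lambda$ with $w=\lambda^{2-2\eta_0}$. Then $\varepsilon\ge c\lambda^{-3/2}=cw^{-3/(4-4\eta_0)}$.

Both choices satisfy $w\le\lambda^{k-2\eta_0}$. Since $\eta_0$ can be arbitrarily small, the lemma follows. ∎

#### A.2.3 Locating the model kink in the teacher

Choose $j$ in (1) with $c_j\ne0$ and $\operatorname{rank}A_j=\mu$. We first find an interior point at which $q_j$ is the only form that vanishes.

Let $l\ne j$, and suppose that $A_lx=c(x)A_jx$ whenever $A_jx\ne0$. If $A_jx$ and $A_jx'$ are independent, linearity gives $c(x)=c(x+x')=c(x')$. Since $\mu\ge2$, the function $c$ is then constant and $A_l$ is proportional to $A_j$, which is excluded. So $A_lx$ and $A_jx$ are independent outside a proper algebraic set.

We can therefore pick an interior point $x$ of $\mathcal X$ with $A_jx\ne0$ and $A_lx\notin\operatorname{span}(A_jx)$ for all $l\ne j$. A generic small $z\perp A_jx$ then gives $q_j(x,z)=0$ and $q_l(x,z)\ne0$ for all $l\ne j$. Near this point, some output coordinate of $f$ is a nonzero multiple of $\mathrm{ReLU}(q_j)$ plus a polynomial of degree at most two.

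Write $q_j=\sum_{i=1}^\mu a_i(z)b_i(x)$ with $2\mu$ independent linear forms, ordered so that $b_1\ne0$ at our point. Complete these forms to a coordinate system, and freeze $b_1$ and the added coordinates. Let $y\in\mathbb R^k$ list the displacements of $(a_i\pm b_i)/2$ for $i\ge2$. On this slice,
$$q_j=t+Q(y),$$
where $t$ is affine, vanishes at our point, and has a nonzero coefficient of $a_1$. Thus $(t,y)$ are affine coordinates on the slice.

Composing with $T_{0,\delta}$ for a small fixed $\delta$ gives an affine map from $U$ into $\mathcal X\times\mathcal Z$. Under this map, the chosen coordinate of $f$ becomes a nonzero multiple of $K$ plus a polynomial of degree at most two. By Lemmas A.7 and A.8, every network with $D$ hidden layers and at most $N$ neurons therefore has error at least
$$c\,e_D(N)\ge N^{-2(D-1)-\alpha-o(1)}=N^{-\gamma-o(1)}.$$
This proves Theorem 3.2. ∎
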